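# Instance-Based Prediction with Guaranteed Confidence and Nearly Minimax Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible instance-based learning turns the assumption that similar instances have similar labels into set-valued predictions of known confidence. It leaves open how small these sets can be. We answer this question in the minimax sense, for i.i.d. cases, arbitrary reflexive and symmetric similarity measures, and any normalized measure of the size of a label set. Let $\Delta$ be the least probability with which two independent cases violate the assumption when the label is spread over size $w$ at every instance. Suppose that $0<\Delta<1/4$ and that the data violate the assumption on at most a fraction $p$ of all pairs. Then the best worst-case error of sets of size $w$, learned from $n$ cases, is $\min\{1,\,1/(n\Delta)+\sqrt{p/\Delta}\}$. This holds up to constant factors in error and size and a factor $\ln(e/w)$ in the first term, which is sometimes necessary. A simple algorithm that stores imagined cases attains the bound with $\ln(en/w)$ in place of $\ln(e/w)$. It adapts to an unknown profile on $m$ given intervals, at an additive cost of order $m\ln(en/w)/n$, and reports a confidence level that is valid for every distribution.

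## 1 INTRODUCTION

Hüllermeier [8] formalized the principle behind instance-based learning by a *similarity profile*, which bounds the similarity of two labels in terms of the similarity of their instances. His method, CIBL, predicts the set of all labels that are compatible with the stored cases. If the profile is a step function with $m$ steps learned from $n$ cases, this set misses the true label with probability at most $2m/(n+1)$. No metric structure is needed.

Two questions remain. The first concerns precision, since confidence alone is achieved by predicting every label. The only general statement on precision in [8] is a closing remark that assumes metric spaces and continuity. The second concerns outliers. To cope with them, [8] introduces probabilistic profiles, which a small fraction of pairs may violate. Their confidence level rests on a heuristic independence assumption.

We show that one quantity governs both questions. It is the least rate $\Delta(w)$ at which a distribution violates the profile if it leaves the label uncertain over size $w$. When $0<\Delta(w)<1/4$, a small error $\varepsilon$ requires about $1/(\varepsilon\Delta(w))$ cases and tolerates a violation rate of about $\varepsilon^2\Delta(w)$. Both conditions are necessary and sufficient in the worst case over distributions, up to constants in size and error and a factor $\ln(e/w)$ in the number of cases. CIBL itself can miss the attainable size by a factor exponential in the dimension of the labels. Adding a few imagined cases to its memory repairs this.

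Conformal prediction [18] gives confidence to any predictor. Guarantees on the size of its sets typically rest on density estimation [11] or on a family of sets of finite VC dimension [3]. A similarity profile provides neither. The closest results concern list learning [2], whose optimal rates were recently expressed through the list DS dimension [5, 15]. For finitely many labels of equal size and no violations, our upper bound amounts to a new estimate of that dimension combined with those results. Our theorem also covers general sizes, such as volume, and pairwise violations. Violations are not covered by agnostic list learning, because a distribution with few violating pairs can be far from every distribution with none. Pairwise and casewise violation rates were compared earlier for functional dependencies [9].

Section 2 fixes the notation, and Section 3 proves the minimax bounds. Section 4 presents the algorithm and learns the profile. Section 5 works out examples.

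## 2 PRELIMINARIES

A *case* is a pair $z=(x,\lambda)$ of an instance $x\in\mathcal X$ and a label $\lambda\in\mathcal L$. The similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ are symmetric, take values in $[0,1]$, and equal 1 on the diagonal. All given sets and maps are assumed measurable. The stored cases and the query $(x_0,\lambda_0)$ are drawn independently from a distribution $P$. The label need not be a function of the instance.

A *similarity hypothesis* is a function $h:[0,1]\to[0,1]$. Two cases *conflict* if they violate it:
$$c_h\big((x,\lambda),(x',\lambda')\big)=\mathbb I\big[\sigma_{\mathcal L}(\lambda,\lambda')<h(\sigma_{\mathcal X}(x,x'))\big].$$
CIBL predicts the labels $\lambda$ for which $(x_0,\lambda)$ conflicts with no stored case.

More generally, a *conflict relation* is any symmetric $\{0,1\}$-valued function $c$ of two cases with $c(z,z)=0$. For finite measures we write $c(\mu,\mu')=\iint c\,d\mu\,d\mu'$, and we identify a case with its point mass.

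The *conflict rate* of $P$ is $c(P,P)$. It is zero for an admissible hypothesis in the sense of [8]. It is at most $\pi$ for a probabilistic profile that is violated by at most a fraction $\pi$ of the pairs at each level of similarity. As with partial concept classes [1], the constraint concerns only the cases that $P$ generates.

Precision is measured by a probability measure $\nu$ on $\mathcal L$, such as normalized cardinality or volume. We call $\nu(C)$ the *size* of $C$. The *minimax error* is
$$e^*(n,s,p)=\inf_C\ \sup_{P:\ c(P,P)\le p}\ \Pr\big(\lambda_0\notin C(x_0)\big).$$
The infimum ranges over all predictors, possibly randomized, that see $n$ cases and always output a set of size at most $s$.

## 3 THE LIMITS OF CREDIBLE PREDICTION

### 3.1 Diffuse Distributions

Let $0<w\le1$. A distribution $Q$ of cases is *$w$-diffuse* if it is a finite mixture of distributions $\delta_x\otimes q$, where each label distribution satisfies $q\le\nu/w$. For example, $q$ may be uniform on a set of size at least $w$. Small sets cannot predict such labels:
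$$\nu(C(x))\le w/2\ \text{ for all }x\quad\Longrightarrow\quad Q\{(x,\lambda):\lambda\in C(x)\}\le\tfrac12. \tag{1}$$
A hypothesis is therefore useful only to the extent that it excludes diffuse distributions. We measure this by
$$\Delta(w)=\inf\{c(Q,Q): Q\text{ is }w\text{-diffuse}\}. \tag{2}$$

**Theorem 1** *Let $c$ be a conflict relation, $n\ge1$, $p\ge0$, $0<w\le1$ and $\Delta=\Delta(w)$.*

*(a) If $\Delta>0$, then*
$$e^*(n,2w,p)\le\frac{32\ln(e/w)}{n\Delta}+14\sqrt{\frac p\Delta}.$$
*One predictor attains this bound for all $p$.*

*(b) If $\Delta<1/4$, then*
$$e^*(n,w/2,p)\ge\frac1{256}\min\Big\{1,\ \frac1{n\Delta}+\sqrt{\frac p\Delta}\Big\},$$
*where the minimum is read as 1 if $\Delta=0$.*

The first term is the price of a finite memory. The second is the price of a probabilistic profile, and no amount of data removes it. Both bounds hold for each individual choice of similarity measures and hypothesis.

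### 3.2 The Lower Bound

*Proof of Theorem 1(b).* Fix a predictor of size at most $w/2$. Take $\theta\in(\Delta,1/4]$ and a $w$-diffuse $Q$ with $c(Q,Q)\le\theta$.

*Violations.* Choose a case $z^*$ with $c(z^*,Q)\le\theta$, and let $A$ be the set of cases that do not conflict with it. Put $\varepsilon=\min\{1,\sqrt{p/\theta}\}$ and
$$P=\varepsilon\,Q|_A+(1-\varepsilon Q(A))\,\delta_{z^*},$$
where $Q|_A$ is the unnormalized restriction. Then $c(P,P)\le\varepsilon^2\theta\le p$. By (1), the error is at least $\varepsilon(1-\theta-\frac12)\ge\varepsilon/4$, whatever the memory contains.

*Finite memory.* Let $d=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$, and now put $\varepsilon=\min\{1,d/(2n)\}$. Draw cases $u_0,\dots,u_d$ independently from $Q$. Call $u_j$ *clean* if it conflicts with none of the other $d$ cases.

Define $P$ as follows. Draw the index 0 with probability $1-\varepsilon$, and each index $j\ge1$ with probability $\varepsilon/d$. Return the case with that index if it is clean, and $u_0$ otherwise. For every outcome of $u_0,\dots,u_d$, this distribution has conflict rate zero.

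With probability $\varepsilon(1-\varepsilon/d)^n\ge\varepsilon/2$, the query has an index $j\ge1$ that does not occur in the memory. Condition on such indices. Let $\mathcal D'$ be the memory produced from the same indices when conflicts with $u_j$ are ignored. It is independent of $u_j$, and it equals the actual memory if $u_j$ is clean.

By (1), the predictor trained on $\mathcal D'$ covers $u_j$ with probability at most $1/2$. Also, $u_j$ is unclean with probability at most $d\theta\le1/4$. So the actual prediction is wrong with conditional probability at least $1/4$. By averaging, some $P$ has error at least $\varepsilon/8$.

Letting $\theta\downarrow\Delta$ in the two constructions gives the lower bounds $\frac14\min\{1,\sqrt{p/\Delta}\}$ and $\frac18\min\{1,1/(16n\Delta)\}$ when $\Delta>0$. The larger of these implies the claim. When $\Delta=0$, the second construction gives $1/8$. □

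### 3.3 A Finite Problem

For the upper bound we first consider the instances $[N]=\{1,\dots,N\}$ and the labels $[M]$, with the uniform size measure. Let $c$ be any symmetric $\{0,1\}$-valued relation on $[N]\times[M]$. Fix $1\le\ell<M$, put $w_0=(\ell+1)/M$, and suppose that $\Delta_0=\Delta(w_0)>0$.

For a labeling $y\in[M]^N$, let $\kappa(y)$ count the ordered pairs $i\ne j$ for which $(i,y_i)$ and $(j,y_j)$ conflict. A *line* in direction $i$ consists of $M$ labelings that agree outside coordinate $i$. Predicting $\ell$ labels for one instance from the labels of the others means keeping $\ell$ points on a line.

**Lemma 1** *One can keep $\ell$ points on every line so that each $y$ is dropped on at most*
$$b(y)=\left\lfloor\frac{4\ln(1/w_0)+2}{\Delta_0}+\sqrt{\frac{6\kappa(y)}{\Delta_0}}\right\rfloor$$
*of the $N$ lines through it.*

Step 1 below uses the conditioning argument known from correlation rounding [16]. Step 2 is the spanning lemma of [5], which we prove for completeness. Step 3 refines the dimension count of [15] by a nested basis, so that the budget can depend on $y$. Step 4 is the flow argument behind one-inclusion prediction [7].

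*Proof. Step 1: entropy.* For $S\subseteq[N]$, a nonempty set $V\subseteq[M]^S$ is a *pseudo-cube* if every line that meets $V$ contains more than $\ell$ of its points. Suppose that every point of such a $V$ has at most $\kappa$ conflicting ordered pairs. We claim that $s=|S|$ satisfies
$$s\le\frac{4\ln(1/w_0)+2}{\Delta_0}+\sqrt{\frac{6\kappa}{\Delta_0}}. \tag{3}$$

We may assume $s\ge2$. Let $Y$ be uniform on $V$. For $R\subset S$ and $i\in S\setminus R$, let $\rho_i$ be the conditional law of the case $(i,Y_i)$ given $Y_R$. Its label distribution is a mixture of uniform distributions on more than $\ell$ labels. Hence $\rho_i$ is $w_0$-diffuse.

Let $H_t$ be the average of the entropies $H(Y_i\mid Y_R)$ over $|R|=t$ and $i\in S\setminus R$. Then $\ln(\ell+1)\le H_t\le\ln M$. Moreover, $H_t-H_{t+1}$ is the average of the mutual informations $I(Y_i;Y_j\mid Y_R)$ over $|R|=t$ and distinct $i,j\in S\setminus R$.

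Given a value of $Y_R$, apply the inequality $\mathrm{KL}(\mu\|\mu')\ge\int f\,d\mu-\ln\int e^f d\mu'$ with $f=-c\ln2$. Here $\mu$ is the joint law of the two cases and $\mu'=\rho_i\otimes\rho_j$. Their mutual information is thus at least
$$\tfrac12c(\rho_i,\rho_j)-\ln2\cdot\Pr(\text{cases }i,j\text{ conflict}\mid Y_R).$$

Put $r=s-t$. The average of the $r$ laws $\rho_i$ is $w_0$-diffuse, so $\sum_{i\ne j}c(\rho_i,\rho_j)\ge\Delta_0r^2-r$. Mutual information is nonnegative and there are at most $r^2$ pairs. For $0\le t<\lceil s/2\rceil$ we have $r>s/2$, and therefore
$$H_t-H_{t+1}\ \ge\ \frac{\Delta_0}2-\frac1{2r}-\frac{\kappa\ln2}{r^2}\ \ge\ \frac{\Delta_0}2-\frac1s-\frac{3\kappa}{s^2}.$$
These differences sum to at most $\ln(1/w_0)$. It follows that $\Delta_0s^2\le(4\ln(1/w_0)+2)s+6\kappa$, which gives (3).

*Step 2: monomials.* The monomials $\prod_iy_i^{a_i}$ with $0\le a_i<M$ span all real functions on $[M]^N$. Call a monomial *heavy* in $i$ if $a_i\ge\ell$. Suppose that no projection of $W\subseteq[M]^N$ to $b+1$ coordinates contains a pseudo-cube. We claim that the monomials with at most $b$ heavy coordinates span the functions on $W$.

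Fix a set $S$ of $b+1$ coordinates. The points of the projection $W_S$ can be deleted one by one so that each point $v$, at its turn, lies on a line with at most $\ell$ remaining points. Let $i$ be the direction of that line, and consider
$$\mathbb I[y_j=v_j\text{ for all }j\in S\setminus\{i\}]\ \prod_a(y_i-a),$$
where $a$ runs over the $i$-th coordinates of the other remaining points of the line. This function is nonzero at $v$ and vanishes at all points deleted later. It is a combination of monomials that are not heavy in $i$.

These functions form a triangular basis on $W_S$. Hence a monomial that is heavy throughout $S$ equals, on $W$, a combination of monomials with fewer heavy coordinates. Repeating this replacement proves the claim.

*Step 3: counting.* Let $W\subseteq[M]^N$ be arbitrary, and list its points $y^1,y^2,\dots$ in order of nondecreasing $\kappa$. By Steps 1 and 2, the monomials with at most $b(y^r)$ heavy coordinates span the functions on $\{y^1,\dots,y^r\}$. We can therefore choose monomials $f_1,f_2,\dots$ successively so that $f_1,\dots,f_r$ is a basis on this set and $f_r$ has at most $b(y^r)$ heavy coordinates.

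Fix a direction $i$. On every line $e$ in this direction, the $f_r$ that are not heavy in $i$ are polynomials of degree less than $\ell$. They are linearly independent on $W$, so their number is at most $\sum_e\min\{|e\cap W|,\ell\}$. Thus at least $\sum_e(|e\cap W|-\ell)_+$ of the $f_r$ are heavy in $i$. Summing over all directions gives
$$\sum_{\text{all lines }e}(|e\cap W|-\ell)_+\ \le\ \sum_{y\in W}b(y). \tag{4}$$

*Step 4: a flow.* Join a source to each line with capacity $M-\ell$. Join each line to each of its points with capacity 1, and each point $y$ to a sink with capacity $b(y)$. A cut that leaves exactly the points of $W$ on the source side has capacity at least
$$\sum_{y\in W}b(y)+\sum_e\min\{M-\ell,\ M-|e\cap W|\}.$$
By (4), this is at least $\sum_e(M-\ell)$. So an integral flow saturates all edges leaving the source. On each line, drop the $M-\ell$ points that receive flow from it. □

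### 3.4 The Upper Bound

To reduce a general label space to Lemma 1, we hide each label among random decoys.

*Proof of Theorem 1(a).* If $w\ge1/2$, predict $\mathcal L$. Otherwise put $N=n+1$, insert the query at a uniformly random position among the stored cases, and call the resulting instances $x_1,\dots,x_N$.

Give each instance a *menu* of $M\ge1/w$ labels in uniformly random order. One entry is its own label, and the other $M-1$ are independent draws from $\nu$. For the query, a candidate label $\lambda$ takes the place of its own. The menus induce a relation on $[N]\times[M]$. Put $\ell=\lfloor3wM/2\rfloor$, so that $1\le\ell<M$ and $w_0>3w/2$.

*Choice of $M$.* Call the decoys *good* if the induced relation has $\Delta_0\ge\Delta/2$, no matter how conflicts involving the $N$ remaining entries are assigned. This depends only on the finite pattern of conflicts among the decoys. We show that, for fixed instances, the decoys are good with probability tending to 1 as $M\to\infty$.

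Let $\xi=\Delta w^2/6$ and $c_{ij}(\lambda,\lambda')=c((x_i,\lambda),(x_j,\lambda'))$. Measurable sets in a product space can be approximated by finite unions of rectangles. Hence there are a finite partition of $\mathcal L$ into cells of positive size and $\{0,1\}$-valued functions $g_{ij}$, constant on products of cells, such that
$$(\nu\otimes\nu)\{c_{ij}\ne g_{ij}\}<\xi\quad\text{for all }i,j.$$

By the law of large numbers, the following hold with probability tending to 1:

- In each menu, each cell $B$ has relative frequency at most $\frac32\nu(B)$.
- For all $i,j$, the induced relation differs from $g_{ij}$ on less than a fraction $2\xi$ of the pairs of entries of menus $i$ and $j$.

The remaining entries affect these frequencies only by $O(1/M)$, however they are assigned.

Suppose that both properties hold, and let $Q$ be $w_0$-diffuse on the menus. At each instance, spread the mass of each cell over that cell in proportion to $\nu$. By the first property, the resulting distribution $\tilde Q$ is $w$-diffuse. The functions $g_{ij}$ have the same integral under $Q\otimes Q$ and $\tilde Q\otimes\tilde Q$. Therefore
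$$c(Q,Q)\ge c(\tilde Q,\tilde Q)-3\xi/w^2\ge\Delta/2,$$
and the decoys are good.

We let $M\ge1/w$ be the least integer for which the decoys are good with probability at least $1-1/N$. It is a measurable function of the instances alone.

*The predictor.* For each induced relation with $\Delta_0>0$, fix a choice of kept points as in Lemma 1. For the other relations, keep any $\ell$ points per line. The positions of the stored labels determine a line in the direction of the query. Let $\varphi(\lambda)$ be the probability, over all our random choices, that the position of the candidate $\lambda$ is kept on this line. We predict
$$C(x_0)=\{\lambda:\varphi(\lambda)\ge3/4\}.$$

*Size.* If $\lambda$ is itself drawn from $\nu$, its position is uniform and independent of the ordered menus and of the other positions. It is then kept with probability $\ell/M\le3w/2$. Hence $\int\varphi\,d\nu\le3w/2$, and $\nu(C(x_0))\le2w$.

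*Error.* If $\lambda$ is the true label, the $N$ cases are i.i.d. and the place of the query among them is uniform and independent. Let $y$ be the vector of positions of the true labels. Then $\mathsf E\,\kappa(y)\le N^2p$. Lemma 1 and Jensen's inequality give
$$\mathsf E\,[1-\varphi(\lambda_0)]\le\frac1N+\frac{8\ln(1/w)+4}{N\Delta}+\sqrt{\frac{12p}\Delta}.$$
By Markov's inequality the error is at most four times this. Since $\Delta\le1$, the claim follows. □

If $\mathcal L$ is finite, $\nu$ is uniform and $w=(\ell+1)/|\mathcal L|$, Lemma 1 applies without decoys. Sets of $\ell$ labels then have error at most $(4\ln(1/w)+2)/(n\Delta)+\sqrt{6p/\Delta}$. For $\ell=1$, this bound and Theorem 1(b) both concern ordinary classification, with no gap in size.

## 4 IMAGINED CASES AND PROBABILISTIC PROFILES

### 4.1 The Algorithm

The predictor of Section 3 solves an exponentially large flow problem. A small change to CIBL does almost as well. Whenever the credible set of an instance is too large, we store an imagined case at that instance, with its label spread over the credible set.

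The algorithm receives a size $w$, an integer tolerance $k\ge0$, a memory $z_1,\dots,z_n$, and the instances $x'_1,\dots,x'_n$ of $n$ further independent cases. Let $r(z)=\sum_ic(z,z_i)$. For a finite measure $I$ of imagined cases, define
$$C_I(x)=\{\lambda:\ r(x,\lambda)\le k\ \text{ and }\ c((x,\lambda),I)<1\}.$$

1. Start with $I=0$.
2. For $t=1,\dots,n$: if $\nu(C_I(x'_t))\ge w$, add the probability measure $\delta_{x'_t}\otimes\nu(\,\cdot\mid C_I(x'_t))$ to $I$.
3. Predict $\hat C(x)=C_I(x)$ if this set has size less than $w$, and $\emptyset$ otherwise.

For finite $\mathcal L$, the running time is polynomial in $n$ and $|\mathcal L|$. The scan resembles the condensed nearest neighbor rule [6]. Pruning candidates by their conflicts with other candidates is the idea behind graph containers [10] and the clique tester of [4]; see [17] for sparse subgraphs.

Write $\mathrm{err}(\hat C)=P\{(x,\lambda):\lambda\notin\hat C(x)\}$. For $0<\delta<1$, put
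$$K=\ln\frac{en}{w\delta}.$$

**Theorem 2** *Let $c$ be a conflict relation with $\Delta=\Delta(w)>0$. The algorithm stores at most $3/\Delta$ imagined cases. If $c(P,P)\le p$ and $k=\lceil3K+n\sqrt{p\Delta}\,\rceil$, then with probability at least $1-3\delta$,*
$$\mathrm{err}(\hat C)\le\frac{36K}{n\Delta}+13\sqrt{\frac p\Delta}.$$

*Proof.* Let $q_1,\dots,q_T$ be the imagined cases. By construction, $c(q_s,q_1+\dots+q_{s-1})<1$ for each $s$, so $c(I,I)\le3T$. If $T>0$, then $I/T$ is $w$-diffuse and $c(I,I)\ge\Delta T^2$. Hence $T\le3/\Delta$.

A query can be missed for three reasons.

*Its set is too large.* Let $a_t$ be the conditional probability that step $t$ adds a case, given the memory and the earlier steps. Since $1-a_t/2\le e^{-a_t/2}$, the variable $2^{-T}\exp(\sum_ta_t/2)$ has mean at most 1. With probability at least $1-\delta$, therefore, $\sum_ta_t\le2T\ln2+2K$. The sets only shrink during the scan, so the final probability of a set of size at least $w$ is at most every $a_t$. It is thus at most
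$$(2T\ln2+2K)/n. \tag{5}$$

*It conflicts with the imagined cases.* We use a PAC-Bayesian change of measure [13]. For each fixed $z$ we have $\mathsf E\,2^{-r(z)}\le e^{-nc(z,P)/2}$. The instances $x'_t$ are independent of the memory, so
$$Z=\sum_{t=1}^n\int2^{-r(x'_t,\lambda)}\,e^{nc((x'_t,\lambda),P)/2}\,\nu(d\lambda)$$
has mean at most $n$. Thus $Z\le n/\delta$ with probability at least $1-\delta$.

Each $q_s$ has label density at most $1/w$ and is supported where $r\le k$. By Jensen's inequality,
$$e^{nc(q_s,P)/2}\le2^kZ/w\le2^ke^K.$$
Summing the resulting bounds on $c(q_s,P)$ gives
$$P\{z:c(z,I)\ge1\}\le c(I,P)\le2T(K+k\ln2)/n. \tag{6}$$

*It conflicts with more than $k$ stored cases.* The cases with $c(z,P)>k/(4n)$ have mass at most $4np/k\le4\sqrt{p/\Delta}$. Every other $z$ satisfies $\mathsf E\,2^{r(z)}\le e^{k/4}$, and hence
$$\Pr(r(z)>k)\le e^{k/4}2^{-k}\le e^{-k/3}\le\delta/n.$$
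By Markov's inequality, with probability at least $1-\delta$,
$$P\{z:r(z)>k\}\le4\sqrt{p/\Delta}+1/n. \tag{7}$$

Since $k\ge3K\ge3$ and $T\le3/\Delta$, the sum of (5), (6) and (7) is at most $9k/(n\Delta)+4\sqrt{p/\Delta}$. It remains to use $k\le4K+n\sqrt{p\Delta}$. □

If $p=0$, the third reason almost surely does not arise, and the bound also holds with $k=0$. The prediction is then a subset of the CIBL prediction for the same hypothesis.

### 4.2 Learning the Profile

In practice neither the hypothesis nor its conflict rate is known. A stronger hypothesis raises both $\Delta$ and $p$, so a balance has to be found from the data. As in [8], fix a partition of $[0,1]$ into intervals $A_1,\dots,A_m$, and consider the hypotheses that take a constant value $\beta_i$ on each $A_i$. For such an $h$, write $p_h=c_h(P,P)$, and let $\Delta_h$ be the value of (2) for $c_h$.

Only the order of the values of $\sigma_{\mathcal L}$ matters [8], so we discretize their ranks. Put
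$$F(\beta)=(\nu\otimes\nu)\{\sigma_{\mathcal L}<\beta\},\qquad G=\lceil n/w^2\rceil.$$
For $j\in\{0,\dots,G\}^m$, define a relation $c^j$ as follows: two cases with $\sigma_{\mathcal X}(x,x')\in A_i$ conflict if $F(\sigma_{\mathcal L}(\lambda,\lambda'))<j_i/G$.

Split $3n$ cases into three equal parts. On the first two parts, run the algorithm for every $c^j$ and every $k\in[n]$. This gives $J=n(G+1)^m$ predictors. Return one, $\hat C$, with the least number $\hat f$ of misses on the third part, together with the bound
$$\hat\varepsilon=\min\Big\{1,\ \frac2n\Big(\hat f\ln2+\ln\frac J\delta\Big)\Big\}.$$

**Theorem 3** *All sets predicted by $\hat C$ have size less than $w$. For every distribution $P$:*

*(a) With probability at least $1-\delta$, we have $\mathrm{err}(\hat C)\le\hat\varepsilon$.*

*(b) For each step hypothesis $h$ on the given partition with $\Delta_h>0$, with probability at least $1-4\delta$,*
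$$\hat\varepsilon\le\frac{144K}{n\Delta_h}+37\sqrt{\frac{p_h}{\Delta_h}}+\frac{8mK}n.$$

*Proof.* Condition on the first two parts. If a predictor has error $\varepsilon$, its number $f$ of misses satisfies $\mathsf E\,2^{-f}\le e^{-n\varepsilon/2}$ and $\mathsf E\,2^f\le e^{n\varepsilon}$. The first inequality, Markov's inequality and a union bound give (a).

For (b), we may assume that the right-hand side is below 1. Put $j_i=\lfloor GF(\beta_i)\rfloor$. Since $F$ is nondecreasing, $c^j\le c_h$.

Every $u\in[0,1]$ satisfies $(\nu\otimes\nu)\{F(\sigma_{\mathcal L})<u\}\ge u$. At any two instances, the label pairs that conflict under $c_h$ but not under $c^j$ therefore have $\nu\otimes\nu$-measure at most $1/G$. Under diffuse label distributions, their probability is at most $1/(Gw^2)\le1/n$. Hence the parameters $p'$ and $\Delta'$ of $c^j$ satisfy
$$p'\le p_h,\qquad\Delta'\ge\Delta_h-1/n\ge\Delta_h/2.$$

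The tolerance that Theorem 2 prescribes for $c^j$ is at most $4K+n\sqrt{p_h}\le n$, so this run is among those performed. With probability at least $1-3\delta$, its error $\varepsilon$ is at most $72K/(n\Delta_h)+13\sqrt{2p_h/\Delta_h}$.

Outside a further event of probability $\delta$, the second moment inequality above gives $\hat f\ln2\le n\varepsilon+\ln(1/\delta)$. Finally, $G+1\le e^{2K}$ implies $\ln(J/\delta^2)\le4mK$. Thus $\hat\varepsilon\le2\varepsilon+8mK/n$, which proves (b). □

Part (a) assumes nothing about the suitability of the similarity measures. Part (b) shows that the reported confidence competes with the best step profile, deterministic or probabilistic. Its last term plays the role of the term $2m/(n+1)$ in [8].

## 5 EXAMPLES

### 5.1 Artificial Examples

**The independence heuristic.** Suppose that a profile is violated by a fraction $\pi$ of the pairs in each interval. For a prediction from $k$ neighbors, [8] suggests the confidence level $(1-\pi)^k$. This can be far too optimistic.

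Let $\mathcal X=\{0,\dots,a\}$ and $\mathcal L=[0,1]$, and let both similarity measures be indicators of equality. Instance 0 has mass $1/2$ and a constant label. Each other instance has mass $1/(2a)$ and a uniformly random label.

Among pairs with equal instances, only a fraction $1/(a+1)$ have different labels. For $\pi>1/(a+1)$, the probabilistic profile therefore demands equal labels at equal instances. As the memory grows, the confidence tends to $1/2$ for every fixed $k$, although $(1-\pi)^k$ can be arbitrarily close to 1. With Lebesgue measure as size, $\Delta(w)=1/(a+1)$ and $p=1/(4a)$. The term $\sqrt{p/\Delta}\approx1/2$ has the right order.

**The logarithm in Theorem 1.** Let $\mathcal X=\{0,\dots,a\}$ with $a\ge1$. Let $\mathcal L=\mathbb F_2^{2D}$ with $D\ge8$, with uniform $\nu$ and a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. Two cases conflict if their instances are equal and $\langle\lambda,\lambda'\rangle=1$. This is $c_h$ for $h(t)=t$, with equality as $\sigma_{\mathcal X}$ and orthogonality as $\sigma_{\mathcal L}$. Put $w=2^{1-D}$.

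**Proposition 1** *In this example, $\frac1{4(a+1)}\le\Delta(w)\le\frac1{2(a+1)}$, and for all $n\ge1$,*
$$e^*(n,2w,0)\ge\frac14\min\Big\{1,\ \frac{\ln(1/w)}{32\,n\Delta(w)}\Big\}.$$

*Proof.* The matrix $((-1)^{\langle\lambda,\lambda'\rangle})$ has operator norm $2^D$. A label distribution $q\le\nu/w$ has $\sum_\lambda q(\lambda)^2\le2^{-D-1}$. Two independent labels from $q$ are therefore non-orthogonal with probability at least $1/4$. This gives the lower bound on $\Delta(w)$. The uniform distribution on all cases gives the upper bound.

Let $\varepsilon=\min\{1,aD/(4n)\}$. Give instance 0 mass $1-\varepsilon$ and a constant label. Give each other instance mass $\varepsilon/a$, with labels uniform on a totally isotropic subspace of dimension $D$. Choose these subspaces independently and uniformly at random. The conflict rate is zero.

Suppose that the query instance is not 0. By Markov's inequality, with probability at least $1/2$ the stored labels at that instance span a space $U$ of dimension at most $D/2$. The query label then lies in $U$ with probability at most $2^{-D/2}$. Otherwise it is uniform on $U^\perp\setminus U$, given the memory. Indeed, by Witt's theorem the isometries that fix $U$ pointwise act transitively on this set.

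A set of size $2w$ has $2^{D+2}$ elements, so it covers the label with probability at most
$$2^{-D/2}+\frac{2^{D+2}}{2^{3D/2}-2^{D/2}}\le\frac12.$$
The error is thus at least $\varepsilon/4$. Finally, $a\ge1/(8\Delta(w))$ and $D\ge\ln(1/w)$. □

### 5.2 Numeric Labels

Let $\mathcal L$ be the unit ball of $\mathbb R^D$ with normalized volume, so that a ball of radius $R$ has size $R^D$. Call two instances *similar* if $\sigma_{\mathcal X}$ reaches a given threshold in $(0,1]$. The hypothesis says that similar instances have labels at distance at most 1. Let $\alpha<\infty$ be the largest number of pairwise dissimilar instances. Similarity need not be transitive.

Let $\theta_D(R)$ be the probability that two independent uniform points of a ball of radius $R$ are more than 1 apart.

**Proposition 2** *For $0<R\le1$, we have $\Delta(R^D)=\theta_D(R)/\alpha$.*

*Proof.* Let $f,g$ be Lebesgue densities of label distributions bounded by $\nu/R^D$. By Riesz's rearrangement inequality [12], the integral
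$$\iint f(u)g(v)\,\mathbb I[\|u-v\|\le1]\,du\,dv$$
does not decrease when $f$ and $g$ are replaced by their symmetric decreasing rearrangements. The inner integral is then a nonincreasing function of $\|u\|$. So the value does not decrease when $f$ is replaced by the uniform density on the centered ball of radius $R$. The same holds for $g$. Diffuse labels at two similar instances therefore conflict with probability at least $\theta_D(R)$.

By the Motzkin–Straus theorem [14], two independent draws from any finitely supported distribution of instances are similar with probability at least $1/\alpha$. This proves the lower bound. Equality is attained by the uniform distribution on $\alpha$ dissimilar instances, with labels uniform on the ball of radius $R$. □

Clearly $\theta_D(R)=0$ for $R\le1/2$. As $D\to\infty$, the norms of the two random points tend to $R$. Their angle $\phi$ is independent of the norms and has density proportional to $\sin^{D-2}\phi$. Hence $\theta_D(R)\to1$ for $R>1/\sqrt2$.

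For $1/2<R<1/\sqrt2$, define $\phi_0\in(\pi/2,\pi)$ by $2R\sin(\phi_0/2)=1$. A distance above 1 requires $\phi>\phi_0$, and any fixed larger angle suffices once the norms are close to $R$. Thus $\theta_D(R)=(\sin\phi_0)^{D+o(D)}$, where $\sin\phi_0=\sqrt{4R^2-1}/(2R^2)$.

A factor 2 in size changes the radius only by a factor $2^{1/D}$. Fix $\alpha$, $R$ and a target error in $(0,1/8)$, and let $p=0$. For large $D$, Theorem 1 gives the following.

| Sets as large as a ball of radius $R$ | Cases needed in the worst case |
|---|---|
| $R<1/2$ | no number suffices |
| $1/2<R<1/\sqrt2$ | $\big(2R^2/\sqrt{4R^2-1}\big)^{D+o(D)}$ |
| $1/\sqrt2<R<1$ | $O(D)$ |

For comparison, take a single instance whose label is one of two opposite points at distance 1. Once both points are stored, CIBL predicts the intersection of the unit balls around them, however many further cases it sees. This set contains a double cone of base radius $\sqrt3/2$ and total height 1, so its size is at least $(\sqrt3/2-o(1))^D$. For any fixed $R\in(1/\sqrt2,\sqrt3/2)$, the algorithm of Section 4.1 reaches the exponentially smaller size $R^D$ from $O(D)$ cases. It does so for every distribution that satisfies the hypothesis.

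## 6 CONCLUDING REMARKS

The worst-case value of a similarity hypothesis is described by the function $\Delta(w)$. Where $0<\Delta(w)<1/4$, it determines how many cases a given precision requires and how many violations can be tolerated, within the factors stated in Theorem 1. Imagined cases make this precision available by a small change to CIBL, and the confidence can be certified without trusting the hypothesis.

Some gaps remain. The sizes in the two parts of Theorem 1 differ by a factor of 4, and those in Theorems 1(b) and 2 by a factor of 2. The bounds are worst-case statements, so a particular distribution may permit smaller sets. We do not know whether a polynomial-time algorithm can avoid the term $\ln n$ in Theorem 2. Finally, our algorithm must measure credible sets, which may be expensive for large label spaces such as rankings, and the search over profiles is exponential in $m$.

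## REFERENCES

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran, 'A theory of PAC learnability of partial concept classes', in *Proc. FOCS*, (2021).

[2] M. Charikar and C. Pabbaraju, 'A characterization of list learnability', in *Proc. STOC*, (2023).

[3] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan, 'Volume optimality in conformal prediction with structured prediction sets', arXiv:2502.16658, (2025).

[4] O. Goldreich, S. Goldwasser, and D. Ron, 'Property testing and its connection to learning and approximation', *Journal of the ACM*, **45**, (1998).

[5] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, 'An optimal Sauer lemma over $k$-ary alphabets', arXiv:2604.12952, (2026).

[6] P.E. Hart, 'The condensed nearest neighbor rule', *IEEE Transactions on Information Theory*, **14**, (1968).

[7] D. Haussler, N. Littlestone, and M.K. Warmuth, 'Predicting {0,1}-functions on randomly drawn points', *Information and Computation*, **115**, (1994).

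[8] E. Hüllermeier, 'Instance-based prediction with guaranteed confidence', in *Proc. ECAI*, (2004).

[9] J. Kivinen and H. Mannila, 'Approximate inference of functional dependencies from relations', *Theoretical Computer Science*, **149**, (1995).

[10] D.J. Kleitman and K.J. Winston, 'On the number of graphs without 4-cycles', *Discrete Mathematics*, **41**, (1982).

[11] J. Lei, J. Robins, and L. Wasserman, 'Distribution-free prediction sets', *Journal of the American Statistical Association*, **108**, (2013).

[12] E.H. Lieb and M. Loss, *Analysis*, 2nd edn., American Mathematical Society, 2001.

[13] D.A. McAllester, 'Some PAC-Bayesian theorems', *Machine Learning*, **37**, (1999).

[14] T.S. Motzkin and E.G. Straus, 'Maxima for graphs and a new proof of a theorem of Turán', *Canadian Journal of Mathematics*, **17**, (1965).

[15] C. Pabbaraju, 'The optimal sample complexity of multiclass and list learning', arXiv:2604.24749, (2026).

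[16] P. Raghavendra and N. Tan, 'Approximating CSPs with global cardinality constraints using SDP hierarchies', in *Proc. SODA*, (2012).

[17] C. Seth, 'A tolerant independent set tester', in *Proc. STOC*, (2025).

[18] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.
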